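# Sharp deviations of intermediate expectile estimators under heavy tails with finite variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The estimation of high expectiles rests on a central limit theorem of Daouia, Girard and Stupfler for the sample expectile. It concerns independent observations with a Pareto-type right tail of index $\gamma<1/2$ and a finite moment of order larger than 2, at levels $\tau_n\to1$ with $k\sim n(1-\tau_n)\to\infty$. Under the same assumptions, we determine up to a factor $1+o(1)$ the probability of an overestimation of any size. The Gaussian approximation breaks down at about $\sqrt{(1/\gamma-2)\log k}$ standard deviations. If the left tail is bounded or regularly varying, we also find the probability of an underestimation by a bounded factor. If it is regularly varying and $k/\log n\to\infty$, the whole real line is covered. Under a von Mises condition and a further left-tail condition, we obtain the exact rate and the leading error term in the central limit theorem. Finally, under the original assumptions, we construct an estimator that equals the sample expectile with probability tending to one. Its deviations are Gaussian on the logarithmic scale up to $o(\sqrt k)$ standard deviations, with a locally minimax constant.

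*Key words*: Edgeworth expansion; Expectiles; Extreme value theory; Heavy tails; Large deviations; Moderate deviations; Saddlepoint approximation.

## 1 Introduction

The expectile of level $\tau\in(0,1)$ of an integrable loss $Y$ was defined by Newey and Powell (1987) as
$$\xi_\tau=\operatorname{argmin}_{t\in\mathbb R}\mathbb E\{\eta_\tau(Y-t)-\eta_\tau(Y)\},\qquad \eta_\tau(u)=|\tau-\mathbb 1\{u\le0\}|\,u^2 .$$
For $\tau\ge1/2$ it is a coherent and elicitable risk measure [Bellini *et al.* (2014), Ziegel (2016)]. Replacing the expectation by an average over $n$ independent copies of $Y$ gives the sample expectile $\widetilde\xi_\tau$.

Risk assessment calls for levels close to one. Suppose that the right tail of $Y$ is of Pareto type with index $0<\gamma<1/2$, that $\tau_n\to1$ and that $n(1-\tau_n)\to\infty$. Theorem 2 of Daouia, Girard and Stupfler (2015, 2018) states that
$$\sqrt{n(1-\tau_n)}\left(\frac{\widetilde\xi_{\tau_n}}{\xi_{\tau_n}}-1\right)\xrightarrow{d}\mathcal N(0,\sigma^2),\qquad \sigma^2=\frac{2\gamma^3}{1-2\gamma}. \tag{1}$$
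The published version also requires a moment of order larger than 2 in the left tail, and we adopt that formulation.

This result has been extended to the tail expectile process [Daouia, Girard and Stupfler (2020)], to several variables [Padoan and Stupfler (2022)], to time series [Davison *et al.* (2023)] and to short tails [Daouia, Padoan and Stupfler (2024)]. Daouia, Stupfler and Usseglio-Carleve (2024) developed bias and variance corrections for the associated Gaussian intervals. Holzmann and Klar (2016) treated fixed levels, and Tadese and Drapeau (2020) derived upper bounds on deviation probabilities through the Wasserstein distance. To our knowledge, this literature gives neither an equivalent for the probability of a large error at intermediate levels nor the exact speed of the Gaussian approximation.

We obtain both, and then use them to improve the estimator. Let $k\sim n(1-\tau_n)$.

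- Under the assumptions of (1), Theorem 1 gives an equivalent of $\mathbb P(\widetilde\xi_{\tau_n}>y\xi_{\tau_n})$ uniformly in $y\ge1$. For fixed $y>1$, this probability decays only as a power of $k$.
- If the left tail is bounded or regularly varying, Theorem 2 gives an equivalent of $\mathbb P(\widetilde\xi_{\tau_n}<y\xi_{\tau_n})$ uniformly in $y\in[c,1)$, for any $c\in(0,1)$. It covers all $y<1$ when the left tail is regularly varying and $k/\log n\to\infty$.
- Under a von Mises condition and a left-tail condition, Theorem 3 finds the Kolmogorov distance from the law of $\widetilde\xi_{\tau_n}$ to the nearest Gaussian law. Its order is $k^{-1/2}$ for $\gamma<1/3$, and strictly larger for $\gamma\ge1/3$.
- Under the assumptions of (1), Theorem 4 provides an estimator with the same limit law whose error exceeds $x$ standard deviations with probability $\exp\{-(1+o(1))x^2/2\}$, whenever $x\to\infty$ and $x=o(\sqrt k)$. The constant $1/2$ is locally minimax.

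The methods come from the theory of sums. The formula "Gaussian term plus one large summand" is due to A. V. Nagaev, and our truncation follows Fuk and Nagaev; see Nagaev (1979) for both. We also use the change of measure of Bahadur and Ranga Rao (1960), the reduction of an estimating equation to a sum as in Daniels (1983), and the leading-term method of Hall (1982). Here the law of the summands varies with both $n$ and $y$, and only about $k$ of them are appreciable, so we prove the versions we need. Theorem 4 is in the spirit of sub-Gaussian mean estimation [Catoni (2012), Devroye *et al.* (2016), Lugosi and Mendelson (2021), Lee and Valiant (2022)]. Its optimality criterion is of the type studied by Puhalskii and Spokoiny (1998).

Section 2 fixes the notation. Section 3 describes the distribution of the sample expectile, and Section 4 introduces the new estimator. Section 5 concludes. All proofs are in the Appendix.

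## 2 Setting and basic properties

Let $Y_1,\dots,Y_n$ be independent copies of $Y$, with order statistics $Y_{1,n}\le\dots\le Y_{n,n}$, distribution function $F$ and $\overline F=1-F$. Write $u_+=\max(u,0)$ and $u_-=\max(-u,0)$. The assumptions of (1) read as follows.

**Condition $\mathcal H$.** The function $\overline F$ is regularly varying with index $-\alpha$, where $\alpha=1/\gamma>2$, and $\mathbb E|Y|^r<\infty$ for some $r\in(2,\min(3,\alpha))$. Moreover $\tau_n\to1$ and $n(1-\tau_n)\to\infty$.

We abbreviate $\xi=\xi_{\tau_n}$ and $\widetilde\xi=\widetilde\xi_{\tau_n}$, and put
$$\epsilon=\frac{1-\tau_n}{2\tau_n-1},\qquad k=n\epsilon\sim n(1-\tau_n),\qquad \psi(u)=u_++\epsilon u .$$
In this notation $\sigma^2=2/\{\alpha^2(\alpha-2)\}$. The function $\psi$ is strictly increasing and proportional to $\eta'_{\tau_n}$. Hence $\mathbb E\psi(Y-\xi)=0$ and, for all real $t$,
$$\widetilde\xi-t\quad\text{and}\quad\sum_{i=1}^n\psi(Y_i-t)\quad\text{have the same sign.} \tag{2}$$
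Define
$$m(t)=-\mathbb E\psi(Y-t)=\int_\xi^t\{\epsilon+\overline F(u)\}\,du,\qquad v(t)=\operatorname{Var}\psi(Y-t),$$
$$B=\sqrt{nv(\xi)},\qquad z(t)=\frac{n\,m(t)}{B}.$$

**Proposition 1.** *Assume $\mathcal H$ and fix $c\in(0,1)$.*

*(i) $\overline F(\xi)\sim(\alpha-1)\epsilon$, and $m(y\xi)=\epsilon\xi\,(y-y^{1-\alpha})(1+o(1))$ uniformly in $y\ge c$.*

*(ii) For $j\in\{2,r\}$, $\mathbb E|\psi(Y-t)+m(t)|^j=O(\epsilon\xi^j)$ uniformly in $t\ge c\xi$. If $t/\xi\to1$, then $v(t)\sim2\epsilon\xi^2/(\alpha-2)$. In particular $B\sim\alpha\sigma\sqrt k\,\xi$.*

*(iii) If $y\to1$, then $v(y\xi)/v(\xi)=1-(\alpha-2)(y-1)(1+o(1))$.*

Thus $z(y\xi)=\sqrt k\,(y-1)\sigma^{-1}(1+o(1))$ as $y\to1$, so $z$ measures small errors in standard deviations. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and set
$$\overline\Phi=1-\Phi,\qquad R(w)=e^{w^2/2}\,\overline\Phi(w).$$

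## 3 The distribution of the sample expectile

### 3.1 Overestimation

The estimate can be too large because many observations are somewhat high, or because a single one is very high. The first result shows that these two causes account for the whole probability.

**Theorem 1.** *Assume $\mathcal H$. Then, uniformly in $y\ge1$,*
$$\mathbb P(\widetilde\xi>y\xi)=(1+o(1))\Big[\overline\Phi(z(y\xi))+n\overline F\big(k\xi\,(y-y^{1-\alpha})\big)\,\mathbb 1\{y\ge1+k^{-1/2}\}\Big].$$

No density and no second-order condition are required. Comparing the two terms locates the end of the Gaussian range.

**Corollary 1.** *Assume $\mathcal H$ and fix $\eta\in(0,\alpha-2)$. For $t\ge\xi$, the ratio $\mathbb P(\widetilde\xi>t)/\overline\Phi(z(t))$ tends to $1$ uniformly over $z(t)^2\le(\alpha-2-\eta)\log k$. It tends to infinity uniformly over $z(t)^2\ge(\alpha-2+\eta)\log k$. For fixed $y>1$,*
$$\mathbb P(\widetilde\xi>y\xi)\sim(y-y^{1-\alpha})^{-\alpha}\,n\overline F(k\xi)=k^{1-\alpha+o(1)} .$$

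### 3.2 Underestimation

Underestimation results from a shortage of large losses or from a single very large gain. To describe the first cause, define for $0<y\le1$ and $\vartheta\ge0$
$$K_y(\vartheta)=\vartheta y-\int_0^\infty(1-e^{-\vartheta u})\,\nu_y(du),\qquad \nu_y(du)=\alpha(\alpha-1)(y+u)^{-\alpha-1}du .$$
This function is strictly convex, with $K_y'(0)=y-y^{1-\alpha}$ and $K_y'(\infty)=y$. For $y<1$ it therefore has a unique minimizer $\vartheta(y)>0$. Put
$$I(y)=-K_y(\vartheta(y)),\qquad J(y)=\vartheta(y)\sqrt{K_y''(\vartheta(y))}.$$
The finite-sample counterpart of $kI(y)$ is
$$\Lambda_n(y)=-n\log\,\inf_{\vartheta\ge0}\mathbb E\big[e^{-\vartheta\psi(Y-y\xi)/\xi}\,\big|\,Y\ge-b\big],\qquad b=\frac{\xi}{\epsilon(1-y)} .$$
If $Y$ is bounded below, the conditioning has no effect for large $n$.

**Theorem 2.** *Assume $\mathcal H$ and fix $c\in(0,1)$.*

*(i) Suppose that $Y$ is bounded below, or that $u\mapsto F(-u)$ is regularly varying with index $-\beta<-2$. Then, uniformly in $y\in[c,1)$, we have $\Lambda_n(y)=kI(y)(1+o(1))$ and*
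$$\mathbb P(\widetilde\xi<y\xi)=(1+o(1))\Big[e^{-\Lambda_n(y)}R\big(\sqrt k\,J(y)\big)+nF\big(-n\xi\,(y^{1-\alpha}-y)\big)\,\mathbb 1\{y\le1-k^{-1/2}\}\Big].$$

*(ii) In the regularly varying case, suppose also that $k/\log n\to\infty$. Then, uniformly in $t\in(-\infty,c\xi)$,*
$$\mathbb P(\widetilde\xi<t)=(1+o(1))\,nF\big(n\,m(t)/\epsilon\big).$$

For positive losses the two sides are very different. Underestimation by a fixed factor has probability $e^{-kI(y)(1+o(1))}$, whereas overestimation by a fixed factor has probability $k^{1-\alpha+o(1)}$. For a Student distribution with more than two degrees of freedom and $k/\log n\to\infty$, Theorems 1 and 2 describe both tails of $\widetilde\xi$ on the whole line.

### 3.3 The exact rate of convergence

We now turn to the absolute error of the Gaussian approximation. We use the scale
$$s_n=\frac{B}{n\{\epsilon+\overline F(\xi)\}}\sim\frac{\sigma\xi}{\sqrt k}.$$
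The rate $\Delta_n$ and the shape $Q$ of the error depend on $\alpha$:
$$\begin{array}{lll}
\alpha>3: & \Delta_n=k^{-1/2}, & Q(x)=\dfrac\sigma4\Big\{\dfrac{\alpha(\alpha-2)}{\alpha-3}(1-x^2)-2x^2\Big\}\phi(x);\\[3mm]
\alpha=3: & \Delta_n=n\displaystyle\int_0^1u^2\,\overline F(\xi+uB)\,du,\quad & Q(x)=\tfrac12(1-x^2)\phi(x);\\[3mm]
2<\alpha<3:\quad & \Delta_n=n\overline F(B), & Q(x)=\displaystyle\int_0^\infty\{\phi(x)-u\phi'(x)-\phi(x-u)\}\,u^{-\alpha}du .
\end{array}$$
For $\alpha\le3$ we have $\Delta_n=k^{1-\alpha/2+o(1)}$ and $\sqrt k\,\Delta_n\to\infty$.

**Theorem 3.** *Assume $\mathcal H$, and that $F$ has a density $f$ near $+\infty$ with $tf(t)/\overline F(t)\to\alpha$. If $\alpha>3$, assume $\mathbb E|Y|^3<\infty$. If $\alpha\le3$, assume $F(-t)=O(\overline F(t))$ as $t\to\infty$. Then*
$$\sup_{x\in\mathbb R}\big|\mathbb P(\widetilde\xi\le\xi+s_nx)-\Phi(x)-\Delta_nQ(x)\big|=o(\Delta_n). \tag{3}$$
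*Moreover,*
$$\frac1{\Delta_n}\inf_{a\in\mathbb R,\,s>0}\ \sup_{x\in\mathbb R}\big|\mathbb P(\widetilde\xi\le a+sx)-\Phi(x)\big|\longrightarrow\min_{c_1,c_2\in\mathbb R}\ \sup_{x\in\mathbb R}\big|Q(x)-(c_1+c_2x)\phi(x)\big|>0. \tag{4}$$

By (4), no deterministic correction of the bias or variance can improve on the order $\Delta_n$. The exponent of this rate tends to zero as $\gamma\uparrow1/2$.

## 4 An estimator with optimal moderate deviations

### 4.1 Intermediate levels

The polynomial terms in Theorems 1 and 2 come from isolated observations. We limit their influence by comparing each order statistic with the size it would have under a tail of index $1/2$.

Let $\widehat q=Y_{n-\lceil k\rceil+1,n}$. If $\widehat q\le0$, leave the sample unchanged. Otherwise replace
$$Y_{n-i+1,n}\ \text{ by }\ \min\big(Y_{n-i+1,n},\,2\widehat q\sqrt{k/i}\big)\qquad(1\le i\le k),$$
$$Y_{i,n}\ \text{ by }\ \max\big(Y_{i,n},\,-\widehat q\sqrt{n/i}\big)\qquad(1\le i\le n).$$
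The first operation changes only positive observations, and the second only negative ones. The *capped expectile* $\check\xi$ is the sample expectile of level $\tau_n$ of the modified data. It requires no knowledge of $\gamma$ or $r$, and it does not depend on a confidence level.

Let $\mathcal V$ be the set of sequences of distributions $(F_n)$ with $\|dF_n/dF-1\|_\infty\to0$. It contains the constant sequence $F$. Write $\xi(F_n)$ for the expectile of level $\tau_n$ of $F_n$.

**Theorem 4.** *Assume $\mathcal H$. Let $x_n\to\infty$ with $x_n=o(\sqrt k)$.*

*(i) For every $(F_n)\in\mathcal V$, we have $\mathbb P_{F_n}(\check\xi=\widetilde\xi)\to1$ and, for either sign,*
$$\frac1{x_n^2}\log\mathbb P_{F_n}\left(\pm\Big(\frac{\check\xi}{\xi(F_n)}-1\Big)>\frac{\sigma x_n}{\sqrt k}\right)\longrightarrow-\frac12 .$$
*Also, for each $\eta>0$ there is $c_\eta>0$ such that $\mathbb P_F(|\check\xi/\xi-1|>\eta)\le e^{-c_\eta k}$ for large $n$.*

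*(ii) For every sequence of estimators $\widehat\xi_n$,*
$$\sup_{(F_n)\in\mathcal V}\ \liminf_{n\to\infty}\ \frac1{x_n^2}\log\mathbb P_{F_n}\left(\Big|\frac{\widehat\xi_n}{\xi(F_n)}-1\Big|>\frac{\sigma x_n}{\sqrt k}\right)\ge-\frac12 .$$

In particular $\check\xi$ satisfies (1), so capping costs nothing in asymptotic variance. For $\widetilde\xi$ under $F$, Theorem 1 shows that the limit in (i) with the plus sign is $0$ as soon as $x_n^2/\log k\to\infty$.

### 4.2 Extreme levels

The gain persists under the extrapolation of Daouia, Girard and Stupfler (2015, Theorem 3 and Corollary 3). Let $U$ be the left-continuous inverse of $1/\overline F$. Their second-order condition $\mathcal C_2(\gamma,\rho,A)$ asks for a function $A$ of constant sign, tending to $0$, such that
$$\lim_{t\to\infty}\frac1{A(t)}\left[\frac{U(tu)}{U(t)}-u^\gamma\right]=u^\gamma\,\frac{u^\rho-1}\rho\qquad(u>0).$$
Let $j=\lceil k\rceil$ and let $\widehat\gamma=j^{-1}\sum_{i=1}^j\log(Y_{n-i+1,n}/Y_{n-j,n})$ be the Hill estimator, set to $0$ if $Y_{n-j,n}\le0$. For a level $\tau_n'<1$, put
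$$d_n=\frac{1-\tau_n}{1-\tau_n'},\qquad\widetilde\xi^\star=d_n^{\widehat\gamma}\,\widetilde\xi,\qquad\check\xi^\star=d_n^{\widehat\gamma}\,\check\xi .$$

**Corollary 2.** *Assume $\mathcal H$, that $F$ is strictly increasing, and that $\mathcal C_2(\gamma,\rho,A)$ holds with $\rho<0$. Suppose that $\sqrt k\,A(n/k)$, $\sqrt k/U(n/k)$ and $n(1-\tau_n')$ are bounded, and that $\log d_n=o(\sqrt k)$. Let $x_n\to\infty$ with $x_n=o(\sqrt k)$, and put $\lambda_n=d_n^{\gamma x_n/\sqrt k}$. Then*
$$\log\mathbb P(\check\xi^\star>\lambda_n\xi_{\tau_n'})\sim\log\mathbb P(\check\xi^\star<\xi_{\tau_n'}/\lambda_n)\sim-x_n^2/2 .$$
*If also $x_n^2/\log k\to\infty$, then $\log\mathbb P(\widetilde\xi^\star>\lambda_n\xi_{\tau_n'})=o(x_n^2)$.*

## 5 Conclusion

Under the assumptions of (1), the upper tail of the sample expectile is Gaussian only up to about $\sqrt{(1/\gamma-2)\log k}$ standard deviations. Beyond that point it is governed by a single observation. Capping the order statistics preserves the limit law and gives the best possible moderate deviation exponent.

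Three limitations suggest further work. The results are for independent data. Theorem 3 concerns deterministic normalizations and does not cover studentized statistics. Theorem 4 describes the capped estimator on the logarithmic scale only.

## Appendix

Throughout, $C$ denotes a constant that may change from line to line, and $a_n\asymp b_n$ means that $a_n/b_n$ is bounded away from $0$ and $\infty$. To prove a uniform statement we consider an arbitrary sequence of arguments, and we pass to subsequences freely. Put $\mu=\mathbb EY$ and $\pi(t)=\mathbb E(Y-t)_+$.

Potter's bounds [Bingham *et al.* (1987), Theorem 1.5.6] state that, for each $\eta>0$ and all large enough $t$ and $ut$,
$$(1-\eta)u^{-\alpha}\min(u^\eta,u^{-\eta})\le\frac{\overline F(ut)}{\overline F(t)}\le(1+\eta)u^{-\alpha}\max(u^\eta,u^{-\eta}). \tag{A.1}$$
By dominated convergence, for $0<j<\alpha$,
$$\mathbb E(Y-t)_+^j\sim t^j\,\overline F(t)\int_0^\infty ju^{j-1}(1+u)^{-\alpha}du\qquad(t\to\infty). \tag{A.2}$$
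For any random variable $V$ and $w>0$,
$$\mathbb E[e^{-wV};V>0]=\int_0^\infty we^{-wu}\,\mathbb P(0<V\le u)\,du. \tag{A.3}$$
This equals $R(w)$ when $V$ is standard normal. We have $R(w)\asymp1/(1+w)$, and $R(w')\sim R(w)$ whenever $w'\sim w$.

**Proof of Proposition 1.** We have $m(t)=\epsilon(t-\mu)-\pi(t)$. For fixed $t$ this tends to $-\pi(t)<0$, so $\xi\to\infty$. The equation $m(\xi)=0$ and (A.2) give $\overline F(\xi)\sim(\alpha-1)\epsilon$. Hence
$$\epsilon+\overline F(u\xi)\sim\epsilon\{1+(\alpha-1)u^{-\alpha}\}$$
uniformly in $u\ge c$. Integrating from $1$ to $y$ proves (i).

Part (ii) follows from (A.2) and the identity
$$\psi(Y-t)+m(t)=(Y-t)_+-\pi(t)+\epsilon(Y-\mu).$$

Finally, $v$ is absolutely continuous with derivative $-2(1+\epsilon)\pi(t)-2m(t)\overline F(t)$. This is equivalent to $-2\epsilon\xi$ when $t/\xi\to1$, which gives (iii). ■

In the two lemmas of this Appendix, $W,W_1,\dots,W_n$ are independent, identically distributed and centered, with a law depending on $n$. We write $S=\sum_iW_i$, $W_{\max}=\max_iW_i$ and $H(u)=n\mathbb P(W>u)$. The first lemma isolates the contribution of large summands.

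**Lemma 1.** *Let $x\to\infty$ and $N\to\infty$ with $N\le n$. Suppose that, for some constants $a_1,a_2,a_3>0$,*
$$n\mathbb EW^2=O(1),\qquad n\mathbb EW_+^r=O(N^{-a_1}),\qquad H(x)\ge(Nx)^{-a_2},\qquad\frac{H(ux)}{H(x)}\to u^{-a_3}\quad(u>0).$$

*(i) If $x^2/\log N\to\infty$, then $\mathbb P(S>x)\sim H(x)$.*

*(ii) Suppose $x^2=O(\log N)$. Let $h\asymp1/x$, $\theta\asymp x$ and $M=\mathbb E[e^{\theta W};W\le h]$. Then*
$$\mathbb P(S>x)=\mathbb P(S>x,W_{\max}\le h)+(1+o(1))H(x)+o(x^{-1}e^{-\theta x}M^n).$$

**Proof of Lemma 1.** Fix $\eta,\eta'\in(0,1)$ and let $S'=S-W_1$. The union bound and Bonferroni's inequality give
$$\mathbb P(S>x,W_{\max}>\eta x)\le H((1-\eta')x)+H(\eta x)\,\mathbb P(S'>\eta'x),$$
$$\mathbb P(S>x,W_{\max}>\eta x)\ge H((1+\eta')x)\,\mathbb P(S'\ge-\eta'x)-H(x)^2 .$$
By Chebyshev's inequality, $H(x)\to0$ and $\mathbb P(|S'|>\eta'x)\to0$. Letting $\eta'\downarrow0$, we obtain for every fixed $\eta$
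$$\mathbb P(S>x,W_{\max}>\eta x)\sim H(x). \tag{A.4}$$

(i) Put $a=a_2+1$ and $\theta=a\log(Nx)/x$, so that $\theta=o(x)$. The polynomial $1+u+u^2$ is positive, and it dominates $e^u$ for $u\le1$. Therefore
$$\mathbb E[e^{\theta W};W\le\eta x]\le1+\theta^2\mathbb EW^2+e^{\theta\eta x}\theta^r\,\mathbb EW_+^r .$$
It follows that
$$\mathbb P(S>x,W_{\max}\le\eta x)\le\exp\{-\theta x+C\theta^2+C(Nx)^{a\eta}\theta^rN^{-a_1}\}.$$
If $a\eta<\min(a_1,r)$, the last term in the exponent tends to $0$. The bound is then $(Nx)^{-a+o(1)}=o(H(x))$, and (A.4) concludes.

(ii) Let $M'=\mathbb E[e^{\theta W};h<W\le\eta x]$. Since $\theta x=O(\log N)$, a small enough $\eta$ gives
$$nM'\le e^{\theta\eta x}h^{-r}\,n\mathbb EW_+^r=O(N^{-a_1/2})=o(1/x).$$
Also $xW\to0$ in probability, so $M$ is bounded away from $0$. Thus
$$\mathbb P(S>x,\ h<W_{\max}\le\eta x)\le e^{-\theta x}\{(M+M')^n-M^n\}=o(x^{-1}e^{-\theta x}M^n).$$
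Combine this with (A.4). ■

**Proof of Theorem 1.** Let $t=y\xi$, $x=z(t)$ and $W=\{\psi(Y-t)+m(t)\}/B$. By (2), $\mathbb P(\widetilde\xi>t)=\mathbb P(S>x)$. Proposition 1 gives
$$n\mathbb EW^2=O(1),\qquad n\mathbb E|W|^r=O(k^{1-r/2}),\qquad x\asymp\sqrt k\,(y-1)\quad(y>1).$$

If $x$ is bounded, then $n\mathbb EW^2\to1$ and Lyapunov's theorem gives $\mathbb P(S>x)\sim\overline\Phi(x)$. The second term in the theorem is at most $n\overline F(\sqrt k\,\xi)$, which tends to $0$ by (A.1).

Now let $x\to\infty$. Then $nm(t)\sim k\xi(y-y^{1-\alpha})$ and $t=o(nm(t))$. For fixed $u>0$,
$$H(ux)=n\overline F\Big(t+\frac{(un-1)m(t)}{1+\epsilon}\Big)\sim u^{-\alpha}\,n\overline F\big(k\xi(y-y^{1-\alpha})\big).$$
Since $nm(t)=xB\asymp x\sqrt k\,\xi$, (A.1) gives
$$H(x)=k\,(x\sqrt k)^{-\alpha+o(1)}. \tag{A.5}$$
So Lemma 1 applies with $N=k$. If $x^2/\log k\to\infty$, then $\overline\Phi(x)=o(H(x))$ and part (i) gives the result.

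It remains to treat $x^2=O(\log k)$. Take $\theta=x$ and $h=1/x$ in part (ii). Write $O^*$ for any term that is $O(k^{-a})$ for some $a>0$. By Proposition 1(iii), $n\mathbb EW^2=1+O^*$.

For $j=0,1,2$, the function $u^je^u\mathbb 1\{u\le1\}$ differs by at most $C|u|^r$ from $1+u+u^2/2$, $u+u^2$ and $u^2$, respectively. Taking $u=xW$ and $j=0$ gives $M^n=e^{x^2/2}(1+O^*)$. Let $\mathbb P^*$ give the $W_i$, independently, the density $e^{xW}\mathbb 1\{W\le h\}/M$ with respect to their original law. The cases $j=1,2$ give
$$\mathbb E^*S=x+O^*,\qquad\operatorname{Var}^*S=1+O^*.$$
As the density is bounded, $n\mathbb E^*|W|^r=O^*$.

The Kolmogorov distance between a standardized sum and the normal law is at most a constant times its Lyapunov ratio of order $r$ [Petrov (1995), Chapter 5]. Hence $\sup_u|\mathbb P^*(S-x\le u)-\Phi(u)|=O^*$. By (A.3),
$$\mathbb P(S>x,W_{\max}\le h)=M^ne^{-x^2}\,\mathbb E^*[e^{-x(S-x)};S>x]=e^{-x^2/2}(1+O^*)(R(x)+O^*)\sim\overline\Phi(x).$$
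The last remainder in Lemma 1(ii) is $o(\overline\Phi(x))$, which ends the proof. ■

**Proof of Corollary 1.** Compare (A.5) with $\overline\Phi(x)\sim\phi(x)/x$ in Theorem 1. For fixed $y>1$ the Gaussian term is negligible, and regular variation gives the stated equivalent. ■

The next lemma is a triangular-array form of the leading-term expansion of Hall (1982). It serves for both Theorems 2 and 3. Put
$$\omega(u)=u^2\min(1,|u|),\qquad D(x,u)=\Phi(x-u)-\Phi(x)+u\phi(x)-\tfrac12u^2\phi'(x).$$
Taylor's formula gives $|D(x,u)|+|\partial_xD(x,u)|\le C\omega(u)$.

**Lemma 2.** *Suppose that $n\mathbb EW^2=1$ and $\delta:=n\mathbb E\omega(W)\to0$. Suppose also that there are events $G$ with $n\mathbb P(G)\asymp k$ such that the conditional law of $\sqrt k\,W$ given $G$ converges to a law with a density. Let $\mathcal L(x)=n\mathbb ED(x,W)$. Then $|\mathcal L|+|\mathcal L'|\le C\delta$ and*
$$\sup_x|\mathbb P(S\le x)-\Phi(x)-\mathcal L(x)|=O(\delta^2)+o(k^{-1/2}).$$

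**Proof of Lemma 2.** The first claim follows from the bound on $D$. Let $\chi$ be the characteristic function of $W$ and fix $T>0$. Let $Z,Z'$ be independent with the conditional law of $\sqrt k\,W$ given $G$. For $|u|\le T$,
$$1-|\mathbb Ee^{iuZ}|\ge\tfrac12\mathbb E[1-\cos u(Z-Z')]\ge\tfrac16u^2\,\mathbb E[(Z-Z')^2;|Z-Z'|\le1/T].$$
The last expectation has a positive limit. Moreover
$$|\chi(s)|\le1-\mathbb P(G)\big(1-|\mathbb Ee^{isZ/\sqrt k}|\big).$$
So there is $c_T>0$ such that $|\chi(s)|^n\le e^{-c_Ts^2}$ for $|s|\le T\sqrt k$ and large $n$.

The Fourier–Stieltjes transform of $\Phi+\mathcal L$ is $e^{-s^2/2}(1+g(s))$, where
$$g(s)=n\mathbb E\big[e^{isW}-1-isW+\tfrac12s^2W^2\big],\qquad|g(s)|\le\delta(s^2+|s|^3).$$
Since $n\mathbb E[W^2;|W|>(2n)^{-1/2}]\ge1/2$, we have $1/n\le8\delta^2$. For $|s|\le\delta^{-1/4}$ we thus have $n\log\chi(s)=-s^2/2+g(s)+O(s^4/n)$, and hence
$$\big|\chi(s)^n-e^{-s^2/2}(1+g(s))\big|\le C\delta^2(s^4+s^6)e^{-s^2/2}.$$

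By Esseen's smoothing inequality [Feller (1971), Section XVI.3], the supremum in the lemma is at most
$$\int_{|s|\le T\sqrt k}\big|\chi(s)^n-e^{-s^2/2}(1+g(s))\big|\,\frac{ds}{|s|}+\frac C{T\sqrt k},$$
with $C$ independent of $T$. The range $|s|\le\delta^{-1/4}$ contributes at most $C\delta^2$. For each $T$, the remaining range contributes $o(\delta^2)$. As $T$ is arbitrary, the lemma follows. ■

**Proof of Theorem 2.** In Steps 1 and 2 we take $y\in[c,1)$ with $y\to y_0\in[c,1]$, and put $t=y\xi$ and $X=\psi(Y-t)/\xi$. Under $\mathbb P^\circ$, the observations are independent and conditioned to be at least $-b$.

*Step 1: the exponent.* Let $\kappa(\vartheta)=\epsilon^{-1}\log\mathbb E^\circ e^{-\vartheta X}$, so that $\Lambda_n(y)=-k\inf\kappa$.

The bound $K_y'(\vartheta)\ge c-\nu_c(0,\infty)/\vartheta$ shows that $\vartheta(y)$ is bounded on $[c,1)$. For bounded $\vartheta$ we have $K_y''(\vartheta)\asymp1$. Since $|K_y'(0)|\asymp1-y$,
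$$\vartheta(y)\asymp J(y)\asymp1-y,\qquad I(y)\asymp(1-y)^2.$$

We have $\mathbb P(Y\ge-b)\to1$ and
$$\mathbb E[|X|;Y<-b]\le\frac{2\epsilon\,\mathbb EY^2}{b\xi}=o(\epsilon(1-y)).$$
Proposition 1(i) therefore gives $\kappa'(0)=K_y'(0)(1+o(1))$.

On $\{Y\ge-b\}$ we have $-X\le\epsilon+1/(1-y)$. Thus $-\vartheta X\le C$ for $0\le\vartheta\le2\vartheta(y)$. Furthermore,
$$\epsilon^{-1}\mathbb P^\circ(X>u)\to\nu_{y_0}(u,\infty)\quad(u\ge0),\qquad\mathbb E^\circ|X|+\mathbb E^\circ|X|^r=O(\epsilon),\qquad\mathbb E^\circ X_-^2=O(\epsilon^2).$$
If $\vartheta\in[0,2\vartheta(y)]$ tends to $\vartheta_0$, these relations and uniform integrability yield
$$\mathbb E^\circ e^{-\vartheta X}\to1,\qquad\mathbb E^\circ Xe^{-\vartheta X}=O(\epsilon),\qquad\epsilon^{-1}\mathbb E^\circ X^2e^{-\vartheta X}\to K''_{y_0}(\vartheta_0).$$
So $\kappa''-K_y''\to0$ uniformly on $[0,2\vartheta(y)]$. By integration, $\kappa'-K_y'=o(1-y)$ and $\kappa-K_y=o((1-y)^2)$ on this interval. The convex function $\kappa$ is therefore minimized at some $\vartheta_n\sim\vartheta(y)$, and
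$$\Lambda_n(y)\sim kI(y),\qquad w:=\vartheta_n\sqrt{k\kappa''(\vartheta_n)}\sim\sqrt k\,J(y).$$

*Step 2: the prefactor.* Let $\mathbb P^*$ give each observation a density proportional to $e^{-\vartheta_nX}$ with respect to $\mathbb P^\circ$. Under $\mathbb P^*$, the variable $W=-X/\sqrt{k\kappa''(\vartheta_n)}$ is centered with $n\mathbb E^*W^2=1$. By (2),
$$\mathbb P^\circ(\widetilde\xi<t)=e^{-\Lambda_n(y)}\,\mathbb E^*[e^{-wS};S>0].$$

We apply Lemma 2 with $G=\{X>0\}$. We have $\mathbb P^*(G)\asymp\epsilon$. Along a subsequence on which $\vartheta_n\to\vartheta_0$, the conditional law of $X$ converges to the law proportional to $e^{-\vartheta_0u}\nu_{y_0}(du)$. Also $\delta\le n\mathbb E^*|W|^r\to0$. Since $|\vartheta_nX|e^{-\vartheta_nX}\le C$, we have $\mathbb E^*|X|^3\le C\epsilon/\vartheta_n$, so that $\delta\le C/w$.

As $w=O(\sqrt k)$, the remainder in Lemma 2 is $o(1/(1+w))$. The contribution of $\mathcal L$ to (A.3) is $O(\delta/(1+w))$, because $|\mathcal L(u)-\mathcal L(0)|\le C\delta\min(1,u)$. Hence
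$$\mathbb P^\circ(\widetilde\xi<t)\sim e^{-\Lambda_n(y)}R(\sqrt k\,J(y)). \tag{A.6}$$
If $Y$ is bounded below, then for large $n$ we have $\mathbb P^\circ=\mathbb P$ and the second term in (i) vanishes. This proves (i) in that case.

*Step 3: large gains.* From now on the left tail is regularly varying. For any $t<\xi$, redefine
$$W=-\frac{\psi(Y-t)+m(t)}{B_t},\qquad x=\frac{n|m(t)|}{B_t},\qquad B_t=\begin{cases}B,&c\xi\le t<\xi,\\ t\sqrt{n\overline F(t)},&1\le t<c\xi,\\ \sqrt n,&t<1.\end{cases}$$
Then $\mathbb P(\widetilde\xi<t)=\mathbb P(S>x)$. We claim that in all three ranges
$$n\mathbb EW^2=O(1),\qquad W_+\le C(1+|Y|)/\sqrt n. \tag{A.7}$$

- In the first range, (A.7) follows from Proposition 1 and $-\psi(Y-t)\le\epsilon(t+|Y|)$. Here $x\asymp\sqrt k\,(1-y)$.
- In the second range, $\epsilon\le\overline F(t)$ for large $n$, and $\int_t^{t/c}\overline F\le|m(t)|\le\pi(t)+\epsilon|\mu|$. So $|m(t)|\asymp t\overline F(t)$, and $v(t)\le Ct^2\overline F(t)$ by (A.2). This gives (A.7) in the same way, and $x^2\asymp n\overline F(t)\ge k$.
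- In the third range, (A.7) holds because $\psi$ is Lipschitz with constant $1+\epsilon$. Moreover $|m(t)|\ge(2-t)\overline F(2)$, so $x^2\ge n/C$.

Suppose that $x\to\infty$. In each range $n|m(t)|/\epsilon$ tends to infinity and dominates $|t|$. For fixed $u>0$,
$$H(ux)=n\mathbb P\Big(Y<t-\frac{(un-1)|m(t)|}\epsilon\Big)\sim u^{-\beta}\,nF(nm(t)/\epsilon).$$
Since $n|m(t)|/\epsilon=xB_t/\epsilon\le Cxn^{3/2}$, we have $H(x)\ge(nx)^{-a_2}$ for some $a_2$. By (A.7), $n\mathbb EW_+^r=O(n^{1-r/2})$. So Lemma 1 applies with $N=n$.

If $k/\log n\to\infty$, then $x^2/\log n\to\infty$ in the last two ranges. Lemma 1(i) now proves part (ii) of the theorem.

*Step 4: end of the proof of (i).* In the first range, $nm(t)/\epsilon\sim-n\xi(y^{1-\alpha}-y)$. If $x^2/\log n\to\infty$, then $\Lambda_n(y)\asymp x^2$ gives $e^{-\Lambda_n(y)}=o(H(x))$, and Lemma 1(i) concludes.

Let $x^2=O(\log n)$. Then $b\ge\sqrt n/(Cx)$, so $n\mathbb P(Y<-b)\le Cnb^{-r}\to0$.

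If $x$ is bounded, then $\mathbb P(\widetilde\xi<t)=\mathbb P^\circ(\widetilde\xi<t)+o(1)$. The right side of (A.6) is bounded away from $0$, and the second term in (i) is at most $nF(-\sqrt n)\to0$. This gives (i).

If $x\to\infty$, use Lemma 1(ii) with
$$h=\frac{\epsilon(b+t)+|m(t)|}B\asymp\frac1x,\qquad\theta=\frac{\vartheta_nB}\xi\asymp x .$$
Then $\{W\le h\}=\{Y\ge-b\}$, so $\mathbb P(S>x,W_{\max}\le h)\sim\mathbb P^\circ(\widetilde\xi<t)$. Also $e^{-\theta x}M^n\le e^{-\Lambda_n(y)}$ and $R(\sqrt k\,J(y))\asymp1/x$. The result follows from (A.6). ■

**Proof of Theorem 3.** The function $Q$ is continuous and vanishes at $\pm\infty$. By monotonicity of distribution functions, it suffices to prove (3) for $|x|\le k^{1/4}$. Put $t=\xi+s_nx=y\xi$, so that $y-1=\sigma xk^{-1/2}(1+o(1))\to0$. Let
$$W=\frac{\psi(Y-t)+m(t)}{\sqrt{nv(t)}},\qquad\zeta=\frac{\sqrt n\,m(t)}{\sqrt{v(t)}}.$$
Lemma 2 applies with $G=\{Y>t\}$, since $\delta\le n\mathbb E|W|^r\to0$ and the excess $(Y-t)/\xi$ has a limiting law with a density. By (2),
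$$\mathbb P(\widetilde\xi\le t)=\Phi(\zeta)+\mathcal L(\zeta)+O(\delta^2)+o(k^{-1/2}). \tag{A.8}$$

*Step 1: the term $\Phi(\zeta)$.* The density condition gives $\overline F(u\xi)/\overline F(\xi)=1-\alpha(u-1)(1+o(1))$ as $u\to1$. Integrating and using Proposition 1(i),
$$m(t)=\{\epsilon+\overline F(\xi)\}(t-\xi)\Big\{1-\frac{\alpha-1}2(y-1)(1+o(1))\Big\}.$$
With Proposition 1(iii), this yields $\zeta=x\{1-\tfrac12(y-1)(1+o(1))\}$. Consequently
$$\Phi(\zeta)=\Phi(x)-\frac{\sigma x^2\phi(x)}{2\sqrt k}+o(k^{-1/2}). \tag{A.9}$$

*Step 2: reduction of $\mathcal L$.* Set
$$\Delta^*=n\int_0^\infty\min(u,u^2)\,\overline F(\xi+uB)\,du .$$
The range $u\le\xi/B$ shows that $\Delta^*\ge k^{-1/2}/C$.

On $E=\{Y\le t\}\cup\{W\le0\}$ we have $|W|\le C\epsilon(\xi+Y_-)/B$. Since $\omega(u+u')\le8\omega(u)+8\omega(u')$ and $\omega(\epsilon u)\le\epsilon^2\omega(u)$,
$$n\mathbb E[\omega(W);E]\le C\epsilon^2n\{(\xi/B)^3+\mathbb E\omega(Y_-/B)\}.$$
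If $\alpha>3$, then $\mathbb E\omega(Y_-/B)\le C/B^3$. If $\alpha\le3$, the left-tail assumption gives
$$\mathbb E\omega(Y_-/B)\le C\,\mathbb E\omega(Y_+/B)\le C\{(\xi/B)^3+\Delta^*/n\}.$$
As $\epsilon n(\xi/B)^3\asymp k^{-1/2}$, in both cases $n\mathbb E[\omega(W);E]=o(\Delta^*)$.

Next, $\mathbb P(Y>t,W>u)=\overline F(\xi+uB)(1+o(1))$ uniformly in $u\ge0$. For $u\ge0$ and real $a$, the derivative
$$\partial_uD(a,u)=\phi(a)-u\phi'(a)-\phi(a-u)$$
is at most $C\min(u,u^2)$ in absolute value. Integration by parts gives $\delta=O(\Delta^*)$ and, uniformly in $a$,
$$\mathcal L(a)=n\int_0^\infty\partial_uD(a,u)\,\overline F(\xi+uB)\,du+o(\Delta^*).$$
We shall also use the uniform expansion
$$\partial_uD(a,u)=\tfrac12u^2(1-a^2)\phi(a)+O(\omega(u)). \tag{A.10}$$

*Step 3: the three cases.* Let $\alpha>3$ and substitute $u=u'\xi/B$. By (A.1), (A.10) and dominated convergence, $\Delta^*\asymp k^{-1/2}$ and
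$$\begin{aligned}\mathcal L(a)&=\frac{(1-a^2)\phi(a)}2\,n\overline F(\xi)\Big(\frac\xi B\Big)^3\int_0^\infty\frac{u^2\,du}{(1+u)^\alpha}+o(k^{-1/2})\\&=\frac{\sigma\alpha(\alpha-2)}{4(\alpha-3)\sqrt k}\,(1-a^2)\phi(a)+o(k^{-1/2}).\end{aligned}$$

Let $\alpha<3$. We have $\overline F(\xi+uB)/\overline F(B)\to u^{-\alpha}$, with the bound $Cu^{-\alpha}\max(u^\eta,u^{-\eta})$ for small $\eta$. Dominated convergence gives $\Delta^*\asymp\Delta_n$ and $\mathcal L=\Delta_nQ+o(\Delta_n)$ uniformly.

Let $\alpha=3$. Fatou's lemma gives $\Delta_n/\{n\overline F(B)\}\to\infty$. After the substitution $u=u'\xi/B$, it also gives $\sqrt k\,\Delta_n\to\infty$. For fixed $\eta>0$,
$$n\int_\eta^\infty u\,\overline F(\xi+uB)\,du=O(n\overline F(B))=o(\Delta_n).$$
So $\Delta^*\sim\Delta_n$. Using (A.10) on $(0,\eta)$ and letting $\eta\downarrow0$ gives $\mathcal L=\Delta_nQ+o(\Delta_n)$ uniformly.

For $\alpha\le3$, (A.1) gives $\Delta_n=k^{1-\alpha/2+o(1)}$, and the correction in (A.9) is $o(\Delta_n)$. In every case the limit of $\mathcal L/\Delta_n$ is continuous and vanishes at infinity. Since $\zeta=x(1+o(1))$, we may evaluate it at $x$ instead of $\zeta$. Now (A.8) and (A.9) prove (3).

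*Step 4: proof of (4).* The infimum in (4) equals
$$\inf_{a_1\in\mathbb R,\ a_2>-1}\ \sup_x\big|\mathbb P(\widetilde\xi\le\xi+s_nx)-\Phi(x+a_1+a_2x)\big|,$$
which is $O(\Delta_n)$ by (3). Evaluating at $x=0$ and $x=1$ shows that we may restrict to $a_1,a_2=O(\Delta_n)$. Then, uniformly in $x$,
$$\Phi(x+a_1+a_2x)=\Phi(x)+(a_1+a_2x)\phi(x)+O(\Delta_n^2),$$
and (3) gives the limit.

The limit is positive because $Q$ is not in the span of $\phi(x)$ and $x\phi(x)$. For $\alpha\ge3$, the polynomial $Q/\phi$ has degree two. For $\alpha<3$, as $x\to\infty$,
$$Q(x)=-\int_1^\infty\phi(x-u)u^{-\alpha}du+O(x^2\phi(x-1))\le-x^{-\alpha}/C .\qquad■$$

**Proof of Theorem 4.** (i) If $(F_n)\in\mathcal V$, then $\overline F_n/\overline F\to1$ uniformly and the $r$th absolute moments of $F_n$ are bounded. So (A.1), (A.2) and Proposition 1 hold for $F_n$, with the same proofs. In this part all quantities refer to $F_n$, and we drop the index.

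We use the Chernoff bound $\mathbb P(Z\ge u)\le(e\,\mathbb EZ/u)^u$ for a binomial variable $Z$ and $u>0$.

*Step 1: the caps are rarely active.* We have
$$n\overline F(\xi)/k\to\alpha-1>1,\qquad n\overline F(2\xi)/k\to(\alpha-1)2^{-\alpha}<0.27 .$$
By binomial concentration, the event $\Omega=\{\xi<\widehat q\le2\xi\}$ fails with probability at most $e^{-k/C}$.

Let $E_i$ be the event that $Y_{i,n}<-\xi\sqrt{n/i}$, or that $i\le k$ and $Y_{n-i+1,n}>2\xi\sqrt{k/i}$. For large $n$, Markov's inequality and (A.1) give
$$n\mathbb P(Y<-\xi\sqrt{n/i})\le\frac{i\,\mathbb EY^2}{\xi^2},\qquad n\overline F(2\xi\sqrt{k/i})\le\frac k3\Big(\frac ik\Big)^{r/2}\quad(i\le k).$$
Both bounds are at most $i/3$, and both tend to $0$ for fixed $i$. Hence $\mathbb P(E_i)\le2(e/3)^i$, and $\sum_i\mathbb P(E_i)\to0$ by dominated convergence. On $\Omega$, a modification at rank $i$ implies $E_i$. This proves $\mathbb P(\check\xi=\widetilde\xi)\to1$.

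*Step 2: comparison with a deterministic truncation.* Write $x=x_n$. Fix $a\in(2/r,1)$ and put $L=(\sqrt k/x)^a\to\infty$. Then
$$Lx=o(\sqrt k),\qquad kL^{-r}=o(x^2),\qquad kL^{1-r}=o(x\sqrt k). \tag{A.11}$$
Let $\overline Y_i$ be the projection of $Y_i$ onto $\mathcal I=[-L\xi/\sqrt\epsilon,\ L\xi]$, and let $\check Y_i$ be its capped value. Let $Z$ be the number of observations outside $\mathcal I$. Then $\mathbb EZ=O(kL^{-r})=o(x^2)$.

Fix $\eta\in(0,1)$. Let $\Omega_\eta$ be the event that $\Omega$ holds, $Z\le\eta x^2$, and no $E_i$ with $i\ge k/L^2$ occurs. Both $k/x^2$ and $k/(L^2x^2)$ tend to infinity. Step 1 and the Chernoff bound therefore give
$$x^{-2}\log\mathbb P(\Omega_\eta^c)\to-\infty. \tag{A.12}$$

On $\Omega_\eta$, only caps of rank $i<k/L^2$ can be active, and these lie outside $\mathcal I$. So observations in $\mathcal I$ are unchanged. Any other observation has rank at most $Z<k/L^2$, counted from its own end of the sample. Its capped value lies between the nearest endpoint of $\mathcal I$ and its cap. For $0<t<L\xi$ it follows that, on $\Omega_\eta$,
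$$\Big|\sum_i\psi(\check Y_i-t)-\sum_i\psi(\overline Y_i-t)\Big|\le\sum_{i\le Z}\Big\{4(1+\epsilon)\xi\sqrt{k/i}+2\epsilon\xi\sqrt{n/i}\Big\}\le C\sqrt\eta\,xB, \tag{A.13}$$
with $C$ independent of $\eta$.

*Step 3: moderate deviations.* Let $t=\xi(1\pm\sigma x/\sqrt k)$, so that $z(t)\sim\pm x$. By (A.1), (A.2) and the moment assumption,
$$\mathbb E|\psi(\overline Y-t)-\psi(Y-t)|^j=O(\epsilon\xi^jL^{j-r}),\qquad j=1,2. \tag{A.14}$$
Put $\overline W=\{\psi(\overline Y-t)-\mathbb E\psi(\overline Y-t)\}/B$ and $\overline S=\sum_i\overline W_i$. By (A.11) and (A.14),
$$n\mathbb E\psi(\overline Y-t)/B=\mp x+o(x),\qquad n\mathbb E\overline W^2\to1,\qquad x\|\overline W\|_\infty\to0 .$$
The last two relations give $x^{-2}\log\mathbb Ee^{sx\overline S}\to s^2/2$ for all real $s$.

We use the Gärtner–Ellis theorem [Dembo and Zeitouni (1998), Theorem 2.3.6]. It states that a finite, differentiable limit of this kind implies the large deviation principle whose rate function is its Legendre transform. Here it gives
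$$x^{-2}\log\mathbb P(\pm\overline S>ux)\to-u^2/2\qquad(u>0).$$
By (A.13), on $\Omega_\eta$ and for large $n$, the sum $B^{-1}\sum_i\psi(\check Y_i-t)$ is within $C\sqrt\eta\,x$ of $\overline S\mp x$. Apply (2) to the capped sample, use (A.12), and let $\eta\downarrow0$. This proves the stated limit.

If the exponential bound failed for some $\eta$, then $-\log\mathbb P_F(|\check\xi/\xi-1|>\eta)=o(k)$ along a subsequence. We could then choose $x\to\infty$ with $x=o(\sqrt k)$ for which this quantity is $o(x^2)$. That contradicts the limit just proved.

(ii) Let $\overline W$ be the function of $Y$ defined in Step 3, now under $F$ and with $t=\xi$. Fix $\eta>0$, put $\lambda=2(1+\eta)x$, and define $dF_n=(1+\lambda\overline W)\,dF$. Since $\lambda\|\overline W\|_\infty\to0$, these are distributions for large $n$, and $(F_n)\in\mathcal V$.

If $t/\xi\to1$, then $\mathbb E|\psi(Y-t)-\psi(Y-\xi)|^2=o(\epsilon\xi^2)$. Together with (A.14), this gives
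$$n\mathbb E_{F_n}\psi(Y-t)/B=-z(t)+\lambda(1+o(1)).$$
By monotonicity in $t$, $\xi(F_n)/\xi-1\sim\sigma\lambda/\sqrt k$. The intervals of relative half-width $\sigma x/\sqrt k$ around $\xi$ and $\xi(F_n)$ are thus disjoint for large $n$.

Let $\ell=\sum_i\log(1+\lambda\overline W_i)$ be the log-likelihood ratio. The probabilities that $\widehat\xi_n$ misses the correct interval under $F$ and under $F_n$ have sum at least
$$\mathbb E_F\min(1,e^\ell)\ge\mathbb P_F(\ell>0).$$
For real $s$,
$$\lambda^{-2}\log\mathbb E_Fe^{s\ell}=n\lambda^{-2}\log\mathbb E_F(1+\lambda\overline W)^s\to s(s-1)/2 .$$
The Gärtner–Ellis theorem gives $\log\mathbb P_F(\ell>0)\sim-\lambda^2/8=-(1+\eta)^2x^2/2$.

For each $n$, choose whichever of $F$ and $F_n$ has the larger probability of error. The resulting sequence belongs to $\mathcal V$, and its lower limit in (ii) is at least $-(1+\eta)^2/2$. Let $\eta\downarrow0$. ■

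**Proof of Corollary 2.** We use two known consequences of the assumptions. Since $\rho<0$, Theorem 2.3.9 of de Haan and Ferreira (2006) gives
$$\log\{U(tu)/U(t)\}=\gamma\log u+O(|A(t)|)\qquad(t\to\infty),$$
uniformly in $u\ge1$. Corollary 1 of Daouia, Girard and Stupfler (2015) gives
$$\xi_{1-1/t}=(\alpha-1)^{-\gamma}U(t)\{1+O(1/U(t))+O(|A(t)|)\}.$$
As $|A|$ is regularly varying with index $\rho<0$, we obtain $d_n^\gamma\xi/\xi_{\tau_n'}=1+O(k^{-1/2})$. Hence
$$\frac{\check\xi^\star}{\xi_{\tau_n'}}=d_n^{\widehat\gamma-\gamma}\,\frac{\check\xi}\xi\,\{1+O(k^{-1/2})\}, \tag{A.15}$$
with a deterministic remainder. The same identity holds for $\widetilde\xi^\star$ and $\widetilde\xi$.

Write $Y_i=U(1/V_i)$ with $V_i$ uniform. The event $\{V_{j+1,n}>2\epsilon\}$ has probability at most $e^{-k/C}$. Outside it,
$$\widehat\gamma=\frac\gamma j\sum_{i=1}^j\log\frac{V_{j+1,n}}{V_{i,n}}+O(k^{-1/2}),$$
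with a deterministic bound on the remainder. The sum is distributed as a sum of $j$ independent standard exponential variables. With $x=x_n$, the Gärtner–Ellis theorem gives
$$x^{-2}\log\mathbb P\big(\pm\sqrt k\,(\widehat\gamma-\gamma)>u\gamma x\big)\to-u^2/2\qquad(u>0). \tag{A.16}$$

By Theorem 4, $|\check\xi/\xi-1|\le2\sigma x/\sqrt k$ outside an event of probability $e^{-2x^2(1+o(1))}$. Since $d_n\to\infty$, we have $x/\sqrt k=o(\log\lambda_n)$. So (A.15) and (A.16) prove the claim for $\check\xi^\star$.

For large $n$, (A.15) also gives
$$\mathbb P(\widetilde\xi^\star>\lambda_n\xi_{\tau_n'})\ge\mathbb P(\widetilde\xi>\lambda_n^3\xi)-\mathbb P\big(\sqrt k\,(\widehat\gamma-\gamma)<-\gamma x\big).$$
By Theorem 1 and (A.1), the first probability on the right is at least $(k\lambda_n^3)^{-\alpha-1}$. This is $e^{-o(x^2)}$, because $\log k=o(x^2)$ and $\log\lambda_n=o(x)$. By (A.16) the second probability is $e^{-(1+o(1))x^2/2}$, which is negligible in comparison. ■

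## References

[1] Bahadur, R.R. and Ranga Rao, R. (1960). On deviations of the sample mean, *Annals of Mathematical Statistics*, **31**, 1015–1027.

[2] Bellini, F., Klar, B., Müller, A. and Rosazza Gianin, E. (2014). Generalized quantiles as risk measures, *Insurance: Mathematics and Economics*, **54**, 41–48.

[3] Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). *Regular Variation*, Cambridge University Press.

[4] Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study, *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **48**, 1148–1185.

[5] Daniels, H.E. (1983). Saddlepoint approximations for estimating equations, *Biometrika*, **70**, 89–96.

[6] Daouia, A., Girard, S. and Stupfler, G. (2015). Assessing coherent Value-at-Risk and expected shortfall with extreme expectiles, Working Paper TSE-566, Toulouse School of Economics.

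[7] Daouia, A., Girard, S. and Stupfler, G. (2018). Estimation of tail risk based on extreme expectiles, *Journal of the Royal Statistical Society, Series B*, **80**, 263–292.

[8] Daouia, A., Girard, S. and Stupfler, G. (2020). Tail expectile process and risk assessment, *Bernoulli*, **26**, 531–556.

[9] Daouia, A., Padoan, S.A. and Stupfler, G. (2024). Extreme expectile estimation for short-tailed data, *Journal of Econometrics*, **241**; arXiv:2210.02056.

[10] Daouia, A., Stupfler, G. and Usseglio-Carleve, A. (2024). Bias-reduced and variance-corrected asymptotic Gaussian inference about extreme expectiles, *Statistics and Computing*, **34**.

[11] Davison, A.C., Padoan, S.A. and Stupfler, G. (2023). Tail risk inference via expectiles in heavy-tailed time series, *Journal of Business and Economic Statistics*, **41**, 876–889.

[12] de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*, Springer.

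[13] Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd edition, Springer.

[14] Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R.I. (2016). Sub-Gaussian mean estimators, *Annals of Statistics*, **44**, 2695–2725.

[15] Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Volume II, 2nd edition, Wiley.

[16] Hall, P. (1982). *Rates of Convergence in the Central Limit Theorem*, Pitman.

[17] Holzmann, H. and Klar, B. (2016). Expectile asymptotics, *Electronic Journal of Statistics*, **10**, 2355–2371.

[18] Lee, J.C.H. and Valiant, P. (2022). Optimal sub-Gaussian mean estimation in $\mathbb R$, *Proceedings of the 62nd IEEE Symposium on Foundations of Computer Science*, 672–683.

[19] Lugosi, G. and Mendelson, S. (2021). Robust multivariate mean estimation: the optimality of trimmed mean, *Annals of Statistics*, **49**, 393–410.

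[20] Nagaev, S.V. (1979). Large deviations of sums of independent random variables, *Annals of Probability*, **7**, 745–789.

[21] Newey, W.K. and Powell, J.L. (1987). Asymmetric least squares estimation and testing, *Econometrica*, **55**, 819–847.

[22] Padoan, S.A. and Stupfler, G. (2022). Joint inference on extreme expectiles for multivariate heavy-tailed distributions, *Bernoulli*, **28**, 1021–1048.

[23] Petrov, V.V. (1995). *Limit Theorems of Probability Theory*, Oxford University Press.

[24] Puhalskii, A. and Spokoiny, V. (1998). On large-deviation efficiency in statistical inference, *Bernoulli*, **4**, 203–272.

[25] Tadese, M. and Drapeau, S. (2020). Relative bound and asymptotic comparison of expectile with respect to expected shortfall, *Insurance: Mathematics and Economics*, **93**, 387–399.

[26] Ziegel, J.F. (2016). Coherence and elicitability, *Mathematical Finance*, **26**, 901–918.
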